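# Limiting Correlations of Higher Order Functional Singular Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Functional singular component analysis measures the dependence between two random curves without inverting a covariance operator. We ask whether this protects it from the spurious correlations that defeat unregularized canonical analysis. We consider $n$ fully observed pairs of curves that share finitely many factors and otherwise consist of independent Gaussian processes. If the two covariance spectra vary regularly with decay exponents $\alpha,\beta>1$, the sample correlations of all singular components beyond the true rank follow an explicit deterministic profile, uniformly in the order of the component. The profile increases with the order, and the last sample correlation converges to $\{(\alpha+\beta-1)/(\alpha\beta)\}^{1/2}$. For two independent Brownian motions this limit is $\sqrt3/2$. The spurious correlations among the first $M_n$ components vanish if and only if $M_n/n\to0$. For independent Gaussian processes with rapidly varying spectra, all sample correlations tend to zero uniformly.

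*Key words and phrases:* cross-covariance operator, eigenvalue condition number, functional correlation, partial least squares, random matrix, singular component.

## 1. Introduction

Measures of dependence for paired curves are usually built from projections chosen with the help of the data. In infinite dimensions this choice can create dependence where none exists. Leurgans *et al.* (1993) showed that functional canonical correlation analysis without regularization returns sample correlations equal to one. Yang *et al.* (2011) proposed functional singular component analysis (FSCA), which projects instead on the singular functions of the cross-covariance operator. Their functional correlation is the correlation of the first pair of singular components. They proved consistency for its estimate, and for singular values and functions of any fixed order.

A sample of $n$ pairs of curves has $n-1$ pairs of singular components, just as it has $n-1$ pairs of canonical variates. Each pair has a sample correlation $\hat\rho_k$. How large can these correlations be when there is nothing left to find?

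We answer this question for fully observed curves that share finitely many factors and have independent Gaussian residuals. Suppose that the eigenvalues of the two covariance operators decay like $j^{-\alpha}$ and $j^{-\beta}$, up to slowly varying factors, with $\alpha,\beta>1$. Then $\hat\rho_k=\varrho(k/n)+o_p(1)$, uniformly over all $k$ beyond the rank of the cross-covariance. The function $\varrho$ is explicit and increases from zero to

$$\rho_*=\left(\frac{\alpha+\beta-1}{\alpha\beta}\right)^{1/2}. \tag{1}$$

The components with the smallest sample covariance thus have the largest spurious correlation. Its limit lies strictly between zero and one and depends only on the two exponents.

The multivariate version of FSCA is known as PLS-SVD or maximum covariance analysis. Its tendency to produce spurious associations has been documented by simulation (Cherry, 1996; Helmer *et al.*, 2024). For dimensions proportional to $n$ and white noise, Swain *et al.* (2025) obtain the distribution of the sample singular values. In the same regime, Mergny and Zdeborová (2025) and Léger and Chatelain (2025) determine the outlying singular values and the alignment of their singular vectors with a signal. For a single process with power law spectrum, Cheng (2026) shows that the Gram matrix has a free stable limiting spectrum. The free multiplicative convolution of two such laws is again free stable (Biane's appendix to Bercovici and Pata, 1999). The form of the limiting spectrum used below is therefore expected from known results.

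The correlations $\hat\rho_k$ depend on eigenvectors. The closest results are the formulas for eigenvector overlaps in products of free matrices (Bun *et al.*, 2016; Fevrier *et al.*, 2024), from which $\varrho$ can be guessed by a formal calculation. These formulas describe averages over many eigenvectors, and they do not control a single $\hat\rho_k$, the last one, or the maximum. Statements of the required uniform kind were obtained for sums of Wigner matrices by Bao *et al.* (2021). Here we need them for a product of two matrices with unbounded limiting spectra, up to both ends of the spectrum and in the presence of a signal. Our main tool is a smoothed version of the Kac–Rice first moment method. For that method see Edelman *et al.* (1994) and Auffinger *et al.* (2013), and for its use with eigenvectors see Fyodorov *et al.* (2026).

Section 2 introduces the sample correlations and the model. The limit theorems are stated in Section 3 and applied in Section 4, and Section 5 discusses their scope. The Appendix contains the formal assumptions and the proofs.

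## 2. Singular Components and Their Sample Correlations

### 2.1 Definitions

Let $X,Y$ be square integrable processes in $L_2(\mathcal T)$, with covariance operators $\mathcal C_{XX},\mathcal C_{YY}$ and decreasing eigenvalue sequences $\lambda_{X,j},\lambda_{Y,j}$. The cross-covariance operator has the singular value decomposition $\mathcal C_{XY}f=\sum_k\sigma_k\langle f,\psi_k\rangle\phi_k$. The $k$th singular components are the centred projections of $X$ on $\phi_k$ and of $Y$ on $\psi_k$. We write $\rho_k$ for their correlation, so that $\rho_1$ is the functional correlation of Yang *et al.* (2011).

Given a sample $(X_i,Y_i)$, $i=1,\dots,n$, define

$$\hat{\mathcal C}_{XY}f=n^{-1}\sum_{i=1}^n\langle Y_i-\bar Y,f\rangle(X_i-\bar X).$$

In the models below this operator has rank $n-1$ almost surely. Let $(\hat\sigma_k,\hat\phi_k,\hat\psi_k)$ be its singular system, with $\hat\sigma_1\ge\dots\ge\hat\sigma_{n-1}>0$. The score vectors are $\hat\zeta_k=(\langle X_i-\bar X,\hat\phi_k\rangle)_{i\le n}$ and $\hat\xi_k=(\langle Y_i-\bar Y,\hat\psi_k\rangle)_{i\le n}$. Their sample correlation is

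$$\hat\rho_k=\frac{\hat\zeta_k^{\mathrm T}\hat\xi_k}{|\hat\zeta_k|\,|\hat\xi_k|},\qquad 1\le k\le n-1. \tag{2}$$

Let $K$ and $L$ be the Gram matrices with entries $n^{-1}\langle X_i-\bar X,X_j-\bar X\rangle$ and $n^{-1}\langle Y_i-\bar Y,Y_j-\bar Y\rangle$.

**Proposition.** *The score vectors satisfy $K\hat\xi_k=\hat\sigma_k\hat\zeta_k$ and $L\hat\zeta_k=\hat\sigma_k\hat\xi_k$. They are therefore right and left eigenvectors of $KL$ for the eigenvalue $\hat\sigma_k^2$.*

The first identity follows by taking the inner product of $\hat{\mathcal C}_{XY}\hat\psi_k=\hat\sigma_k\hat\phi_k$ with $X_i-\bar X$, and the second is symmetric. Thus $1/\hat\rho_k$ is the condition number of the $k$th eigenvalue of $KL$ in the sense of Wilkinson (1965).

### 2.2 Processes with finitely many shared factors

We consider the model

$$X=\mu_X+F\eta+\tilde X,\qquad Y=\mu_Y+G\eta+\tilde Y. \tag{3}$$

Here $\eta\in\mathbb R^d$ is a standardized random vector, not necessarily Gaussian, and $F,G:\mathbb R^d\to L_2(\mathcal T)$ are arbitrary linear maps. The residuals $\tilde X,\tilde Y$ are centred Gaussian processes, and $\eta,\tilde X,\tilde Y$ are independent. Then $\mathcal C_{XY}=FG^*$ has some rank $r\le d$. The case $d=0$ is that of independent Gaussian processes.

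Every jointly Gaussian pair with a cross-covariance of finite rank has this form. To see this, project each of the Gaussian spaces generated by $X$ and $Y$ on the other. The two images have dimension $r$, and one may take for $\eta$ an orthonormal basis of their sum.

## 3. Asymptotic Properties

Assumptions (A1)–(A3) are listed in the Appendix. In brief, (A1) is model (3) with fully observed curves, (A2) is regular variation of the two spectra with exponents $\alpha,\beta>1$, and (A3) is rapid variation of both spectra.

Put $\gamma=\alpha+\beta-1$ and $c_\alpha=\{\alpha\sin(\pi/\alpha)/\pi\}^\alpha$. For $0<\chi<\pi/\gamma$ define

$$t(\chi)=1-\frac{\gamma\chi}{\pi}+\frac{(\gamma-1)\sin\chi\,\sin\gamma\chi}{\pi\sin\{(\gamma-1)\chi\}},\qquad x(\chi)=\frac{\sin\chi\,\sin^{\gamma-1}\{(\gamma-1)\chi\}}{\sin^\gamma\gamma\chi}. \tag{4}$$

Values at the endpoints are defined by continuity. For $0<a<b$, the ratio $\sin a\chi/\sin b\chi$ is strictly increasing on $(0,\pi/b)$. It follows that $t(\chi)$ decreases strictly from $1$ to $0$, and that $x(\chi)$ increases strictly from $x_*=(\gamma-1)^{\gamma-1}/\gamma^\gamma$ to infinity.

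The first result locates the higher order singular values, including the smallest.

**Theorem 1.** *Assume the factor model with Gaussian residuals (A1) and regularly varying spectra (A2). If $k=k_n\le n-1$ and $k/n\to t(\chi)$, where $0\le\chi<\pi/\gamma$, then*

$$\frac{\hat\sigma_k^2}{\lambda_{X,n}\lambda_{Y,n}}\to\frac{x(\chi)}{c_\alpha c_\beta}\quad\text{in probability}.$$

Define the profile $\varrho:[0,1]\to[0,1]$ by

$$\varrho\{t(\chi)\}^2=\frac{\sin\chi\,\sin\gamma\chi}{\sin\alpha\chi\,\sin\beta\chi}=1-\frac{\sin\{(\alpha-1)\chi\}\sin\{(\beta-1)\chi\}}{\sin\alpha\chi\,\sin\beta\chi}. \tag{5}$$

It is continuous and strictly increasing, with $\varrho(0)=0$ and $\varrho(1)=\rho_*$. The following is our main result.

**Theorem 2.** *Under the assumptions of Theorem 1, with $r$ the rank of $\mathcal C_{XY}$,*

$$\max_{r<k\le n-1}\left|\hat\rho_k-\varrho(k/n)\right|\to0\quad\text{in probability}. \tag{6}$$

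*In particular, $\hat\rho_{n-1}$ and $\max_{k>r}\hat\rho_k$ both converge to $\rho_*$ in probability. For integers $r<M_n\le n-1$, one has $\max_{r<k\le M_n}\hat\rho_k\to0$ in probability if and only if $M_n/n\to0$.*

The limit $\rho_*$ tends to zero when both exponents tend to infinity. The last result treats the corresponding boundary case, which includes exponentially decaying eigenvalues.

**Theorem 3.** *Let $X,Y$ be independent, fully observed Gaussian processes with rapidly varying spectra (A3). Then $\max_{1\le k\le n-1}\hat\rho_k\to0$ in probability.*

## 4. Applications

### 4.1 Brownian motion and related processes

Brownian motion, the Brownian bridge and the Ornstein–Uhlenbeck process all have exponent 2. For an independent pair of such processes, (5) reads $\varrho^2=1-1/(4\cos^2\chi)$. Hence

$$\hat\rho_1\to0,\qquad \hat\rho_{n-1}\to\sqrt3/2\approx0.866.$$

Eliminating $\chi$, we find that the proportion of sample correlations above a level $\rho\in[0,\sqrt3/2]$ converges to

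$$\frac1\pi\left\{3\arctan\sqrt{3-4\rho^2}-\frac{\rho^2\sqrt{3-4\rho^2}}{1-\rho^2}\right\}.$$

In the limit, about 76% of the sample correlations exceed 0.5 and about 18% exceed 0.8.

Fractional Brownian motion with Hurst index $H$ has exponent $2H+1$ (Bronski, 2003), so two independent copies give $\rho_*=\sqrt{4H+1}/(2H+1)$. Two independent integrated Brownian motions give $\rho_*=\sqrt7/4$. Smoothness of only one process does not remove the effect, because $\rho_*>\min(\alpha,\beta)^{-1/2}$.

### 4.2 Choice of the included components

Assume (A1) and (A2). Expanding (4) and (5) at $\chi=\pi/\gamma$ gives

$$\varrho(t)^2\sim t\,\frac{(\pi/\gamma)\sin(\pi/\gamma)}{\sin(\alpha\pi/\gamma)\sin(\beta\pi/\gamma)},\qquad t\to0.$$

For Brownian motions this is $\varrho(t)\approx1.10\sqrt t$. Keeping a small fixed fraction $t$ of the components therefore admits spurious correlations of order $\sqrt t$.

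Components should not be ranked by their sample correlations. If $\sigma_1,\dots,\sigma_r$ are distinct, consistency of the sample covariance operators gives $\hat\rho_k\to\rho_k$ for $k\le r$. If all these $\rho_k$ are below $\rho_*$, then by Theorem 2 the most highly correlated sample pair has index $n-o_p(n)$.

## 5. Concluding Remarks

Under (A1) and (A2), avoiding the inverse of a covariance operator lowers the largest spurious correlation from one to $\rho_*$. Truncation at any $o(n)$ components removes it in the limit. The profile is unaffected by the eigenfunctions, the scales of the processes and the shared factors.

These findings are compatible with the consistency results of Yang *et al.* (2011), which concern components of fixed order. Our proofs do not cover the sparse and noisy designs emphasized there, where smoothing the cross-covariance adds a regularization of its own. Non-Gaussian residuals, cross-covariances of infinite rank and the rate of convergence in (6) also remain open.

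## Appendix

The assumptions are as follows.

(A1) The pairs $(X_i,Y_i)$ are fully observed, independent copies of (3). There $E\eta=0$ and $\mathrm{cov}(\eta)=I_d$, the processes $\tilde X,\tilde Y$ are centred Gaussian elements of $L_2(\mathcal T)$, and $\eta,\tilde X,\tilde Y$ are independent.

(A2) All $\lambda_{X,j},\lambda_{Y,j}$ are positive. For some $\alpha,\beta\in(1,\infty)$ and every $u>0$, one has $\lambda_{X,\lceil uj\rceil}/\lambda_{X,j}\to u^{-\alpha}$ and $\lambda_{Y,\lceil uj\rceil}/\lambda_{Y,j}\to u^{-\beta}$ as $j\to\infty$.

(A3) All $\lambda_{X,j},\lambda_{Y,j}$ are positive, and both ratios in (A2) tend to zero for every $u>1$.

We assume (A1) and (A2) until the proof of Theorem 3. "With probability tending to one" is abbreviated to w.h.p. Every definition for $X$ has a counterpart for $Y$.

**Scaling.** Put $N=n-1-d$ and $\kappa_X^2=nc_\alpha/(N\lambda_{X,N})$. Define

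$$\mathbb Xf=\kappa_Xn^{-1/2}(\langle X_i-\bar X,f\rangle)_{i\le n},$$

viewed as a map into the $(n-1)$-dimensional space of centred vectors. From now on $K=\mathbb X\mathbb X^*$, $L=\mathbb Y\mathbb Y^*$, $s_k=\kappa_X\kappa_Y\hat\sigma_k$ and $x_k=s_k^2$. The vectors $\zeta=\mathbb X\hat\phi_k$ and $\xi=\mathbb Y\hat\psi_k$ enclose an angle with cosine $\hat\rho_k$. They satisfy $\mathbb X^*\xi=s_k\hat\phi_k$ and $\mathbb Y^*\zeta=s_k\hat\psi_k$, so that

$$\mathcal Mw=s_kw,\qquad w=\begin{pmatrix}\zeta\\ \xi\end{pmatrix},\qquad \mathcal M=\begin{pmatrix}0&K\\L&0\end{pmatrix}.$$

Let $\boldsymbol\eta$ have rows $n^{-1/2}(\eta_i-\bar\eta)^{\mathrm T}$, so that $\boldsymbol\eta^{\mathrm T}\boldsymbol\eta\to I_d$. Then $\mathbb X=\kappa_X\boldsymbol\eta F^*+\tilde{\mathbb X}$. Given $\boldsymbol\eta$, choose an orthonormal basis of the centred vectors whose first $d$ elements span a space $S$ containing the columns of $\boldsymbol\eta$. Subscripts $S$ and $\perp$ denote the first $d$ and the last $N$ coordinates.

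In this basis the rows of $\tilde{\mathbb X}$ are independent centred Gaussian elements with covariance $\Lambda/N$, where $\Lambda=c_\alpha\mathcal C_{\tilde X\tilde X}/\lambda_{X,N}$. Let $\ell_j$ be the eigenvalues of $\Lambda$. The map $\tilde{\mathbb X}$ sends the $j$th eigenfunction to $(\ell_j/N)^{1/2}g_j$, with independent standard Gaussian vectors $g_j$. W.h.p. $\|\mathbb X\|+\|\tilde{\mathbb X}\|\le C\kappa_X$. The factor $\kappa_X$ tends to infinity and is bounded by a power of $N$.

By interlacing and (A2), $\ell_{\lceil uN\rceil}\to\ell(u)=c_\alpha u^{-\alpha}$. Karamata's theorem (Bingham *et al.*, 1987) controls the indices $j\le\delta N$ and $j\ge N/\delta$ for small $\delta$, and gives

$$N^{-1}\sum_jh(\ell_j)\to\int_0^\infty h\{\ell(u)\}\,du \tag{7}$$

for continuous $h$ with $|h(\ell)|\le C\min(\ell,\ell^b)$ for some $0\le b<1/\alpha$. The constant $c_\alpha$ is chosen so that, for $\omega\in\mathbb C\setminus(-\infty,0]$ and with principal powers,

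$$\int_0^\infty\frac{\omega\ell}{1+\omega\ell}\,du=\omega^{1/\alpha},\qquad\int_0^\infty\log|1+\omega\ell|\,du=\alpha\,\mathrm{Re}\,\omega^{1/\alpha}. \tag{8}$$

**Gaussian matrices.** We use two standard bounds for a standard Gaussian matrix $Z$ with $p$ rows (Gordon, 1985; Davidson and Szarek, 2001). Each fails with probability at most $2e^{-v^2/2}$. If $Z$ has $q\le p$ columns, its singular values lie within $\sqrt q+v$ of $\sqrt p$. If $\Sigma\ge0$ is of trace class, then $\|Z\Sigma^{1/2}\|\le(\mathrm{tr}\,\Sigma)^{1/2}+(\sqrt p+v)\|\Sigma\|^{1/2}$. These bounds have three consequences.

(P1) Let $\Pi$ project on the eigenfunctions of $\Lambda$ with $N<j\le5N$. For some $c_0>0$, the event $\mathcal E_X=\{\mathbb X\Pi\mathbb X^*\ge c_0I\}$ holds w.h.p. Indeed, the part of the range of $\Pi$ orthogonal to the range of $F$ has dimension at least $4N-d$, and there $\mathbb X=\tilde{\mathbb X}$ and $\Lambda\ge\ell_{5N}$. On $\mathcal E_X$ we have $K\ge c_0I$ and $\mathbb X\Lambda\mathbb X^*\ge c_1I$ for some $c_1>0$. Put $\mathcal E=\mathcal E_X\cap\mathcal E_Y$.

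(P2) Fix $u\in(0,1)$, and let $W_u$ be the span of the $g_j$ with $j\le uN$. W.h.p. $\tilde{\mathbb X}f$ lies within $C_u\|f\|$ of $W_u$ for every $f$. The counterpart of $W_u$ for $Y$ is $W_u'$.

(P3) Let $E$ be a fixed subspace and $E'$ a uniformly distributed subspace of a space of growing dimension. Suppose their relative dimensions tend to $u$ and $u'<1$. Representing $E'$ as the range of a Gaussian matrix shows that, uniformly over unit vectors $v\in E'$,

$$\tfrac12(\sqrt u-\sqrt{u'})-o_p(1)\le|P_Ev|\le\frac{\sqrt u+\sqrt{u'}}{1-\sqrt{u'}}+o_p(1).$$

**The limiting spectrum.** For $x>0$ consider the equation

$$y-1=xy^\gamma. \tag{9}$$

On the positive axis, $(y-1)y^{-\gamma}$ increases to its maximum $x_*$ at $y_*=\gamma/(\gamma-1)$ and then decreases. Positive roots therefore exist exactly when $x\le x_*$. In that case let $y(x)$ be the root in $(1,y_*]$.

Suppose instead that a root has argument $\chi$ with $0<\chi<\min(\pi,2\pi/\gamma)$. Taking imaginary parts in (9) shows that $\gamma\chi<\pi$. Taking them after multiplying by $e^{-i\gamma\chi}$ gives $|y|=\sin\gamma\chi/\sin\{(\gamma-1)\chi\}$, and then $x=x(\chi)$. Such a root thus exists exactly when $x>x_*$. It is unique, and we call it $y(x)$. The functions $y(x)$ and

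$$U(x)=(\gamma-1)\,\mathrm{Re}\,y(x)-\gamma\log|y(x)|$$

are continuous on $(0,\infty)$.

**Lemma 1.** *The empirical distribution of the $x_k$ converges weakly in probability to the law $\nu$ on $[x_*,\infty)$ given by $\nu(x(\chi),\infty)=t(\chi)$. If $\delta_N\to0$ with $\delta_N>0$, then uniformly for $x$ in compact subsets of $(0,\infty)$,*

$$N^{-1}\sum_k\log(|x_k-x|+\delta_N)\le U(x)+o_p(1). \tag{10}$$

*Proof.* For small $b>0$, subadditivity of $A\mapsto\mathrm{tr}\,A^b$ on positive matrices gives

$$\mathrm{tr}(\tilde{\mathbb X}\tilde{\mathbb X}^*)^b\le\sum_{j\le N}(\ell_j|g_j|^2/N)^b+n+\sum_{j>N}\ell_j|g_j|^2/N=O_p(N).$$

The factor part of $\mathbb X$ has bounded rank and polynomial norm, so $\mathrm{tr}\,K^b=O_p(N)$ as well. By Horn's inequality for singular values,

$$\sum_kx_k^{b/2}\le(\mathrm{tr}\,K^b\,\mathrm{tr}\,L^b)^{1/2}=O_p(N). \tag{11}$$

To find the weak limit we may discard the first $d$ rows, which changes $\mathbb X^*\mathbb Y$ by an operator of rank at most $d$. Then $K=N^{-1}\sum_j\ell_jg_jg_j^{\mathrm T}$, and we use the leave-one-out argument of Silverstein and Bai (1995). Fix $z>0$ and put

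$$R=(K+zL^{-1})^{-1},\qquad R'=(L+zK^{-1})^{-1}=L^{-1}RK.$$

Let $\omega_N=N^{-1}\mathrm{tr}\,R$ and $\omega_N'=N^{-1}\mathrm{tr}\,R'$. By (P1) and (P2), both are w.h.p. bounded above and away from zero. Also put

$$T_N=N^{-1}\sum_k\frac{x_k}{x_k+z}=N^{-1}\mathrm{tr}(RK)=1-zN^{-1}\mathrm{tr}(L^{-1}R).$$

Let $R_j$ be $R$ with the $j$th summand of $K$ omitted. W.h.p. all $R_j$ are uniformly bounded, because each of the index blocks $(N,5N]$ and $(5N,9N]$ contributes a matrix bounded below. For $D=I$ or $D=L^{-1}$, the Sherman–Morrison formula gives

$$N^{-1}\mathrm{tr}(DRK)=N^{-1}\sum_j\frac{\ell_j\,g_j^{\mathrm T}DR_jg_j/N}{1+\ell_j\,g_j^{\mathrm T}R_jg_j/N}.$$

Fix a large $M$. Exponential concentration of Gaussian quadratic forms and a union bound give $g_j^{\mathrm T}DR_jg_j/N=N^{-1}\mathrm{tr}(DR)+o_p(1)$, uniformly in $j\le MN$. The remaining terms total at most $CN^{-2}\sum_{j>MN}\ell_j|g_j|^2$, which is small for large $M$. By (7) and (8),

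$$N^{-1}\mathrm{tr}(DRK)=\omega_N^{1/\alpha-1}N^{-1}\mathrm{tr}(DR)+o_p(1).$$

Up to $o_p(1)$, the choice $D=I$ gives $\omega_N=T_N^\alpha$, and by symmetry $\omega_N'=T_N^\beta$. The choice $D=L^{-1}$ gives $z\omega_N'=(1-T_N)T_N^{1-\alpha}$. Hence $T_N$ converges to the unique solution $T(z)\in(0,1)$ of $1-T=zT^\gamma$.

Together with (11), this proves weak convergence to a law $\nu$ that has a finite moment of order $b/2$ and satisfies $\int x(x+z)^{-1}\nu(dx)=T(z)$. Moreover,

$$\int\log(x+z)\,\nu(dx)=(\gamma-1)T(z)-\gamma\log T(z), \tag{12}$$

since both sides have derivative $(1-T)/z$ and equal $\log z+o(1)$ as $z\to\infty$.

Continue these identities to $\mathrm{Im}\,z<0$. There $\mathrm{Im}\,T>0$ and $\arg(T-1)=\arg(-z)+\gamma\arg T$, so $\arg T<\pi/\gamma$. As $z\to-x<0$, the function $T$ stays bounded and its limit points solve (9). For $x\ge x_*$ the limit must be $y(x)$. For $x<x_*$ the limit points are real, so Stieltjes inversion and $T(0+)=1$ give $\nu[0,x_*)=0$. Continuity from $T(0)=1$ then selects $y(x)$ in this range too.

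The imaginary part of (12) now gives the formula for $\nu$, and the real part gives $\int\log|x'-x|\,\nu(dx')=U(x)$. For fixed $\delta>0$, weak convergence and (11) give

$$N^{-1}\sum_k\log(|x_k-x|+\delta)\to\int\log(|x'-x|+\delta)\,\nu(dx')$$

in probability, locally uniformly in $x$. As $\delta\downarrow0$ the right side decreases to $U(x)$, locally uniformly by Dini's theorem. This proves (10). ∎

**A variational problem.** Let $\mathcal D=\{\tau\in\mathbb R^2:\tau_2>0,\ \tau_1>-2\sqrt{\tau_2}\}$. For $\tau\in\mathcal D$ and $A\in\mathbb R\times(0,\infty)$ put

$$H_\alpha(\tau,A)=\tau_1A_1+\tau_2A_2-\int_0^\infty\log(1+\tau_1\ell+\tau_2\ell^2)\,du.$$

Let $\mathcal P=\{\tau\in\mathcal D:\tau_1^2\le4\tau_2\}$ and $J_\alpha(A)=\inf_{\tau\in\mathcal P}H_\alpha(\tau,A)$. The points of $\mathcal P$ are $\tau=(2\,\mathrm{Re}\,\omega,|\omega|^2)$ with $\omega\ne0$ and $0\le\arg\omega<\pi$. At such points the integral equals $2\alpha\,\mathrm{Re}\,\omega^{1/\alpha}$.

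On the closure of $\mathcal P$, the function $H_\alpha(\cdot,A)$ is continuous, strictly convex and coercive. At points with $\omega\le0$ its right derivative in $\tau_2$ is $-\infty$. It therefore has a unique minimizer, which lies in $\mathcal P$. Consequently $J_\alpha$ is continuously differentiable, and its gradient is this minimizer.

Write $y=\omega^{1/\alpha}$ at the minimizer. Stationarity with respect to $\omega\in\mathbb C\setminus(-\infty,0]$ gives

$$\omega A_1+\tau_2A_2=y. \tag{13}$$

If $\omega$ is not real, the minimizer is interior and $\partial_{\tau_2}H_\alpha=0$. If $\omega$ is real, increasing $\tau_2$ keeps $\tau$ in $\mathcal P$. Differentiating (8) and using (13) then gives

$$0\le\omega^2\,\partial_{\tau_2}H_\alpha=y/\alpha-\omega A_1. \tag{14}$$

Fix $x>0$. For $a,A_2,B_2>0$ and $0<\theta<\pi$, put $b=x/a$ and

$$A_1=a\cos\theta,\quad B_1=b\cos\theta,\quad p=\frac{a^2\sin^2\theta}{A_2},\quad q=\frac{b^2\sin^2\theta}{B_2}.$$

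Define

$$\Psi_x(a,\theta,A_2,B_2)=2+\log\frac{\sin^2\theta}{A_2B_2}-p-q+J_\alpha(A)+J_\beta(B).$$

**Lemma 2.** *The maximum of $\Psi_x$ is attained and equals $-2U(x)$. At any maximizer, evaluate $\partial_{\tau_2}H_\alpha$ and $\partial_{\tau_2}H_\beta$ at the respective minimizers in $\mathcal P$.*

*(i) If $x\ge x_*$, both derivatives vanish and $\cos\theta=\varrho\{\nu(x,\infty)\}$.*

*(ii) If $x<x_*$, at least one of the derivatives is nonzero.*

*Proof.* Purely imaginary $\omega$ give $J_\alpha(A)\le-c'A_2^{-1/(2\alpha-1)}$ with $c'>0$. On a set where $\Psi_x$ is bounded below, $A_2$ and $B_2$ therefore stay in a compact subset of $(0,\infty)$, and $\sin\theta$ stays away from zero. The terms $-p-q$ then bound $a$ and $b=x/a$. Hence the maximum is attained at a stationary point.

At this point let $(\tau,\omega,y)$ and $(\tau',\omega',y')$ be the minimizing parameters for $J_\alpha$ and $J_\beta$. Differentiation in $A_2$, $B_2$, $a$ and $\theta$ gives

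$$\tau_2A_2=1-p,\qquad\tau_2'B_2=1-q,\qquad\tau_1A_1-2p=\tau_1'B_1-2q, \tag{15}$$

$$2(1-p-q)\cot\theta=(\tau_1a+\tau_1'b)\sin\theta. \tag{16}$$

By (13) and (15),

$$y-1=\omega A_1-p,\qquad y'-1=\omega'B_1-q. \tag{17}$$

Put $c=\cos^2\theta$. If $c=0$, then (17) makes $y,y'$ real, so that $\tau_1,\tau_1'>0$. This contradicts (16), and hence $c>0$.

Equation (16) implies $(1-c)(\tau_1A_1+\tau_1'B_1)=2c(1-p-q)$. Also $\tau_2A_1^2=(1-p)pc/(1-c)$. With (15) and (17), these identities give

$$2\,\mathrm{Re}(y-1)=\tau_1A_1-2p=\frac{c-p-q}{1-c},\qquad|y-1|^2=\tau_2A_1^2-p\tau_1A_1+p^2=\frac{pq}{1-c}. \tag{18}$$

The same values result for $y'$. Both numbers lie in the closed upper half plane, so $y=y'$. By (18), the two roots of

$$Q(v)=(v+p)(v+q)-cv(v+1)$$

are $y-1$ and $\bar y-1$. Inserting (17) into $Q(y-1)=0$ gives $\omega\omega'A_1B_1=cy(y-1)$. Since $A_1B_1=cx$ and $\omega\omega'=y^{\gamma+1}$, the number $y$ solves (9). Its argument is less than $\pi/\max(\alpha,\beta)$, which is less than $\min(\pi,2\pi/\gamma)$.

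Suppose that $y$ is not real. Then $x>x_*$, $y=y(x)$, and both derivatives vanish. Imaginary parts in (17) and (9) give

$$A_1=\frac{\mathrm{Im}\,y}{\mathrm{Im}\,y^\alpha}>0,\qquad B_1=\frac{\mathrm{Im}\,y}{\mathrm{Im}\,y^\beta},\qquad x=\frac{\mathrm{Im}\,y}{\mathrm{Im}\,y^\gamma}.$$

Thus $\cos\theta>0$, and $c=A_1B_1/x$ equals (5) at $\chi=\arg y$.

Suppose that $y$ is real. Then $x\le x_*$ and $y>1$, so $A_1,B_1>0$ by (17). Now $Q$ has a double root. Dividing $Q'(y-1)=0$ by $\omega\omega'A_1B_1=cy(y-1)$ and using (14), we obtain

$$\frac1y+\frac1{y-1}=\frac1{\omega A_1}+\frac1{\omega'B_1}\ge\frac{\alpha+\beta}{y}.$$

This says that $y\le y_*$, so again $y=y(x)$. Equality holds exactly when $x=x_*$, and also exactly when both derivatives vanish. In that case $c=y_*/\{\alpha\beta(y_*-1)\}=\rho_*^2$. This proves (i) and (ii).

Finally, (18) and (9) give $\sin^2\theta/(A_2B_2)=pq/\{x^2(1-c)\}=|y|^{2\gamma}$. By (15) and (18), $J_\alpha(A)=p-1-2(\alpha-1)\mathrm{Re}\,y$, and similarly for $J_\beta(B)$. Adding the terms gives $\Psi_x=-2U(x)$. ∎

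**Excluding atypical eigenvectors.** For $s>0$ and $w=(\zeta,\xi)$ with $\zeta,\xi\ne0$, define the *type* of $(s,w)$ as

$$\left(s,\ |\zeta_S|,\ |\xi_S|,\ |\zeta_\perp|,\ |\xi_\perp|,\ \zeta_\perp^{\mathrm T}\xi_\perp\right)\in\mathbb R^6.$$

Let $\theta$ be the angle between $\zeta_\perp$ and $\xi_\perp$. Call a type *typical* if $s^2\ge x_*$, $\zeta_S=\xi_S=0$ and $\cos\theta=\varrho\{\nu(s^2,\infty)\}$.

**Lemma 3.** *Let $\Theta$ be a type that is not typical. If $d>0$, assume also that $s^2\ge x_*$ at $\Theta$. Then $\Theta$ has a neighbourhood that w.h.p. contains the type of no solution of $\mathcal Mw=sw$.*

*Proof.* With $P=\mathrm{diag}(K^{1/2},L^{1/2})$, the matrix $P^{-1}\mathcal MP$ is symmetric with eigenvalues $\pm s_k$. For some fixed $m$, w.h.p. $\|P\|\|P^{-1}\|\le N^m$. Put $\epsilon=N^{-m-3}$, and let $\varphi_\epsilon$ be the centred Gaussian density with covariance $\epsilon^2I$. Let $O$ be the ball of a small radius $\delta$ about $\Theta$, and define

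$$I_N=\iint_{\mathrm{type}(s,w)\in O}e^{NU(s^2)}\,\varphi_\epsilon\{(\mathcal M-s)w\}\,dw\,ds.$$

We show that an eigenpair with type within $\delta/2$ of $\Theta$ forces $I_N\ge e^{-o_p(N)}$, whereas $E(I_N1_{\mathcal E})$ is exponentially small for small $\delta$. Markov's inequality then proves the lemma.

*Lower bound.* Let $(s',w')$ be such an eigenpair. For large $N$, the type of $(s,w'+v)$ lies in $O$ whenever $|s-s'|\le\epsilon$ and $|v|\le1/N$. Put $\mathcal N=\mathcal M-s$, so that $|\mathcal Nw'|\le C\epsilon$. Averaging over $v$ and $-v$ gives

$$\int_{|v|\le1/N}\varphi_\epsilon\{\mathcal N(w'+v)\}\,dv\ge c\int_{|v|\le1/N}\varphi_\epsilon(\mathcal Nv)e^{-N^4|v|^2/2}\,dv\ge\frac c2\det(\mathcal N^{\mathrm T}\mathcal N+N^4\epsilon^2I)^{-1/2}.$$

The last step holds because a centred Gaussian vector in $\mathbb R^{2n-2}$ with covariance at most $N^{-4}I$ has norm at most $1/N$ with probability at least $1/2$.

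For almost every $s$ the matrix $\mathcal N$ is invertible. The determinant then equals $(\det\mathcal N)^2\prod_j(1+N^4\epsilon^2\varsigma_j^2)$, where the $\varsigma_j$ are the singular values of $\mathcal N^{-1}$. Each $\varsigma_j$ is at most $N^m$ times the corresponding singular value of $P^{-1}\mathcal N^{-1}P$. The determinant is therefore at most

$$\prod_k\{(s_k-s)^2+N^{-2}\}\{(s_k+s)^2+N^{-2}\}=\prod_k|x_k-(s+i/N)^2|^2.$$

Now (10) and integration over $s$ give $I_N\ge e^{-o_p(N)}$, with an error term that does not depend on the eigenpair.

*Upper bound.* Condition on $\boldsymbol\eta$, so that $\mathbb X$ and $\mathbb Y$ are independent. All bounds below are uniform in $\boldsymbol\eta$. Fix $(s,w)$ with $\zeta_\perp,\xi_\perp\neq0$, and put

$$a=\frac{s|\zeta_\perp|}{|\xi_\perp|},\qquad h=\frac{\mathbb X_\perp^*\xi_\perp}{|\xi_\perp|},\qquad f=\frac{\mathbb X_S^*\xi_S}{|\xi_\perp|},$$

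$$\hat A_1=\langle h,h+f\rangle,\qquad\hat A_2=\langle h+f,\Lambda(h+f)\rangle.$$

Here $h$ is centred Gaussian with covariance $\Lambda/N$ and is independent of $f$. By (P1), $\mathcal E_X$ implies the event

$$\mathcal F_X=\left\{|\xi_\perp|^2\hat A_2\ge c_1|\xi|^2,\quad|\xi_\perp|^2\|\Pi f\|^2\ge c_0|\xi_S|^2\right\},$$

which depends only on $(h,f)$.

We have $(K\xi)_\perp=|\xi_\perp|\,\mathbb X_\perp(h+f)$. Its coordinate along $\xi_\perp$ is $|\xi_\perp|\hat A_1$. Given $(h,f)$, its other $N-1$ coordinates are independent centred Gaussian variables with variance $|\xi_\perp|^2\hat A_2/N$. Integrate these out, and bound the $d$ factors of $\varphi_\epsilon$ belonging to $S$ by $\epsilon^{-d}$. With $V=|\xi_\perp|^2\hat A_2+N\epsilon^2$, this bounds $E\{1_{\mathcal E_X}\varphi_\epsilon(K\xi-s\zeta)\}$ by

$$\epsilon^{-d-1}E\left[1_{\mathcal F_X}\left(\frac N{2\pi V}\right)^{\frac{N-1}2}\exp\left\{-\frac{N|\xi_\perp|^2a^2\sin^2\theta}{2V}-\frac{|\xi_\perp|^2(\hat A_1-a\cos\theta)^2}{2\epsilon^2}\right\}\right]. \tag{19}$$

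The same bound holds for $L\zeta-s\xi$, with $b=s^2/a$ and variables $\hat B_1,\hat B_2$.

Lebesgue measure on $N\times2$ matrices induces the density $\pi^{N-1/2}(\det\Sigma)^{(N-3)/2}/\{\Gamma(N/2)\Gamma((N-1)/2)\}$ for their Gram matrix $\Sigma$. By Stirling's formula, the domain of $I_N$ has volume at most

$$e^{o(N)}(2\pi e/N)^N\sup_O\left(|\zeta_\perp||\xi_\perp|\sin\theta\right)^{N-3}. \tag{20}$$

On $\mathcal F_X$ the variable $V$ is bounded away from zero. If $\zeta_\perp,\xi_\perp$ are linearly dependent at $\Theta$, then (19) and (20) already give an exponentially small bound for small $\delta$.

Otherwise let $x=s^2$, $a$, $b$ and $\theta$ take their values at $\Theta$, and put $A_1=a\cos\theta$ and $B_1=b\cos\theta$. By (19) and (20), the region $\max(\hat A_2,\hat B_2)>C_1$ contributes at most $e^{-N}$ for a large constant $C_1$. By the last term in (19), we may also restrict $\hat A_1,\hat B_1$ to within $O(\delta)$ of $A_1,B_1$. It remains to treat $(\hat A_2,\hat B_2)\in[c_1,C_1]^2$. By compactness it suffices to treat a small neighbourhood of each point $(A_2,B_2)$ of this square.

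For $\tau\in\mathcal D$ put $D_j=1+\tau_1\ell_j+\tau_2\ell_j^2$, and let $f_j$ be the coordinates of $f$ along the eigenfunctions of $\Lambda$. Completing the square in each coordinate and applying Fatou's lemma gives

$$E\left\{e^{-N(\tau_1\hat A_1+\tau_2\hat A_2)/2}\,\middle|\,f\right\}\le\prod_jD_j^{-1/2}\,\exp\left\{-\frac N2\left(\tau_2-\frac{\tau_1^2}4\right)\sum_j\frac{\ell_jf_j^2}{D_j}\right\}.$$

Call $\tau$ *permitted* if $\tau\in\mathcal P$, or if $d=0$ and $\tau\in\mathcal D$. In the latter case $f=0$. For permitted $\tau$, keep only the terms $N<j\le5N$ of the last sum. Markov's inequality and (7) then give

$$\frac2N\log P(\mathcal F_X,\ |\hat A-A|\le\delta')\le H_\alpha^\sharp(\tau)+O(\delta+\delta')+o(1),$$

where

$$H_\alpha^\sharp(\tau)=H_\alpha(\tau,A)-c(\tau)(\tau_2-\tau_1^2/4)|\xi_S|^2.$$

Here $c(\tau)$ is positive and continuous, and $|\xi_S|$ is evaluated at $\Theta$.

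Combine this bound and its counterpart for $Y$ with (19) and (20). The powers of $|\zeta_\perp|$ and $|\xi_\perp|$ cancel. Up to an error that vanishes with $\delta$ and $\delta'$, the upper limit of $2/N$ times the logarithm of the contribution is at most

$$\{2U(x)+\Psi_x(a,\theta,A_2,B_2)\}+\{H_\alpha^\sharp(\tau)-J_\alpha(A)\}+\{H_\beta^\sharp(\tau')-J_\beta(B)\}. \tag{21}$$

We must find permitted $\tau,\tau'$ that make (21) negative. At the minimizers defining $J_\alpha$ and $J_\beta$, the last two brackets are nonpositive. By Lemma 2 the first bracket is negative unless $(a,\theta,A_2,B_2)$ maximizes $\Psi_x$, in which case it is zero. At a maximizer there are two cases.

If $x<x_*$, then $d=0$. By Lemma 2(ii), a small change of $\tau_2$ or $\tau_2'$ within the open set $\mathcal D$ makes (21) negative.

If $x\ge x_*$, then $\cos\theta$ has its typical value by Lemma 2(i). Since $\Theta$ is not typical, one of $\xi_S,\zeta_S$ is nonzero, say $\xi_S$. Increase $\tau_2$ by a small $\Delta>0$. By Lemma 2(i), $H_\alpha$ changes by $O(\Delta^2)$, while the term subtracted in $H_\alpha^\sharp$ is at least a positive multiple of $\Delta$. Again (21) is negative. ∎

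*Proof of Theorem 1.* We have $x_k=\{1+o(1)\}c_\alpha c_\beta\hat\sigma_k^2/(\lambda_{X,n}\lambda_{Y,n})$. In view of Lemma 1, it remains only to show that $x_{n-1}\ge x_*-o_p(1)$.

On $\mathcal E$, an eigenpair with $s>0$ satisfies $c_0|\xi|\le s|\zeta|$ and $c_0|\zeta|\le s|\xi|$. For fixed $\bar x$, the eigenpairs with $|w|=1$ and $s^2\le\bar x$ therefore have their types in a fixed compact set of types. If $d=0$ and $\bar x<x_*$, no type in this set is typical. Lemma 3 and a finite covering show that w.h.p. no such eigenpair exists.

If $d>0$, project $X$ and $Y$ on the orthogonal complements of the ranges of $F$ and $G$. The projected processes are independent and Gaussian, and by interlacing their eigenvalues are asymptotically equivalent to the original ones. Their Gram matrices are bounded above by $K$ and $L$. The smallest eigenvalue of a product of two positive definite matrices is increasing in each factor, so the case $d=0$ gives the result. ∎

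**Lemma 4.** *For every $\delta>0$ there is $\bar x$ such that w.h.p. $\hat\rho_k\le\delta$ for all $k>r$ with $x_k>\bar x$.*

*Proof.* Let $\zeta=\mathbb X\hat\phi_k$ and $\xi=\mathbb Y\hat\psi_k$, with normalized versions $\bar\zeta$ and $\bar\xi$. All bounds below hold w.h.p., simultaneously in $k$. By (P2), for fixed small $u$,

$$\bar\zeta=\boldsymbol\eta\mathbf a+\zeta_W+\zeta_R,\qquad\bar\xi=\boldsymbol\eta\mathbf b+\xi_W+\xi_R. \tag{22}$$

Here $\mathbf a$ and $\mathbf b$ lie in the ranges of $F^*$ and $G^*$, while $\zeta_W\in W_u$ and $\xi_W\in W_u'$. The remainders satisfy $|\zeta_R|\le C_u/|\zeta|$ and $|\xi_R|\le C_u/|\xi|$.

We first show that both $|\zeta|$ and $|\xi|$ exceed any prescribed constant if $\bar x$ is large enough. Since $|\zeta||\xi|\ge s_k$, one of them, say $|\xi|$, exceeds $\bar x^{1/4}$. Then $\bar\xi$ lies within $C_u\bar x^{-1/4}$ of $S+W_u'$. Project $\mathbb X^*\bar\xi$ on the part of the span of the first $\lceil4uN\rceil$ eigenfunctions of $\Lambda$ that is orthogonal to the range of $F$. This gives

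$$|\zeta|\ge s_k/|\xi|=\|\mathbb X^*\bar\xi\|\ge(\ell_{\lceil4uN\rceil}/N)^{1/2}\,|Z^{\mathrm T}\bar\xi|,$$

where $Z$ is a standard Gaussian matrix with $4uN+O(1)$ columns, independent of $S+W_u'$. On that space $Z^{\mathrm T}$ has smallest singular value at least $\{\sqrt u-o_p(1)\}\sqrt N$, and $\|Z\|\le2\sqrt N$. For large $\bar x$ it follows that $|\zeta|\ge\frac12\{u\,\ell(4u)\}^{1/2}$. This bound tends to infinity as $u\to0$, because $\alpha>1$.

Now fix a new small $u$, and take $\bar x$ so large that $|\zeta_R|,|\xi_R|\le\sqrt u$. By (P3), unit vectors from any two of $S,W_u,W_u'$ have inner product $O(\sqrt u)$. The implied constants here and below do not depend on $u$. All terms in (22) are therefore bounded, and

$$\hat\rho_k=\mathbf a^{\mathrm T}\mathbf b+O(\sqrt u).$$

Write $\mathbf b=G^*\psi$ with $\|\psi\|\le C$. Since $\mathbf a$ is in the range of $F^*$ and $FG^*=\mathcal C_{XY}$, we may replace $\psi$ by its projection on the span of $\psi_1,\dots,\psi_r$ without changing $\mathbf a^{\mathrm T}G^*\psi$. The vector $\tilde{\mathbb Y}\psi/\kappa_Y$ is bounded and, by (P2), lies within $o(1)$ of $W_u'$. Hence

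$$\mathbf a^{\mathrm T}\mathbf b=\frac{\bar\zeta^{\mathrm T}\mathbb Y\psi}{\kappa_Y}+O(\sqrt u)=\frac{s_k}{\kappa_Y|\zeta|}\langle\hat\psi_k,\psi\rangle+O(\sqrt u).$$

The coefficient is bounded, since $s_k/|\zeta|\le|\xi|\le\|\mathbb Y\|\le C\kappa_Y$. For $j\le r<k$, Weyl's inequality and the law of large numbers give

$$\sigma_j|\langle\hat\psi_k,\psi_j\rangle|\le\|\mathcal C_{XY}\hat\psi_k\|\le2\|\hat{\mathcal C}_{XY}-\mathcal C_{XY}\|=o_p(1).$$

Thus $\hat\rho_k=O(\sqrt u)$, which proves the lemma. ∎

*Proof of Theorem 2.* Fix $\bar x>x_*$, and consider the compact set of types from the proof of Theorem 1. Take any open neighbourhood of its typical types. Together with finitely many neighbourhoods from Lemma 3, it covers the part of the set where $s^2\ge x_*$. By compactness the same sets cover the part where $s^2\ge x_*-\delta$, for some $\delta>0$. By Theorem 1, w.h.p. no $x_k$ is smaller than $x_*-\delta$.

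All normalized eigenpairs with $x_k\le\bar x$ therefore have types within $o_p(1)$ of typical ones. It follows that

$$\max_{k:\,x_k\le\bar x}\left|\hat\rho_k-\varrho\{\nu(x_k,\infty)\}\right|=o_p(1).$$

For $k>r$ with $x_k>\bar x$, both terms are uniformly small when $\bar x$ is large, by Lemma 4 and $\varrho(0)=0$. Since $\nu$ has no atoms, Lemma 1 gives $\max_k|\nu(x_k,\infty)-k/n|=o_p(1)$. Uniform continuity of $\varrho$ proves (6). The remaining claims follow because $\varrho$ increases strictly from $0$ to $\rho_*$. ∎

*Proof of Theorem 3.* Here $N=n-1$, and we scale so that $K=N^{-1}\sum_j\lambda_{X,j}g_jg_j^{\mathrm T}$. By (A3), $\sum_{j\ge i}\lambda_{X,j}=O(i\lambda_{X,i})$. For fixed $u\in(0,1)$ and $i=\lfloor uN\rfloor$, the two Gaussian bounds then show that the $i$th eigenvalue of $K$ is w.h.p. within constant factors of $\lambda_{X,i}$.

Fix a large integer $M$ and put $i_j=\lfloor jN/M\rfloor$ for $0\le j\le M$. By (A3), the ratios of successive eigenvalues of $K$ along $i_1,\dots,i_{M-1}$ tend to zero in probability. Let $E_j$ and $E_j'$ be the spans of the first $i_j$ eigenvectors of $K$ and of $L$. The two eigenbases are independent and uniformly distributed.

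The normalized score vectors satisfy $K\bar\xi=a\bar\zeta$ and $L\bar\zeta=b\bar\xi$ for some $a,b>0$. Choose $j\in\{1,\dots,M-1\}$ such that the $i_j$th eigenvalue of $K$ is closest to $a$ on the logarithmic scale. Choose $j'$ in the same way for $L$ and $b$. Uniformly in $k$, the four projections

$$P_{E_{j-1}}\bar\xi,\qquad P_{E_{j+1}^\perp}\bar\zeta,\qquad P_{E'_{j'-1}}\bar\zeta,\qquad P_{(E'_{j'+1})^\perp}\bar\xi$$

are then $o_p(1)$. With $B=E_{j+1}\ominus E_{j-1}$ and $B'=E'_{j'+1}\ominus E'_{j'-1}$, this implies

$$\hat\rho_k\le\min(|P_B\bar\zeta|,\,|P_{B'}\bar\zeta|)+o_p(1).$$

By symmetry assume $j\le j'$. Then $\bar\zeta$ is within $o_p(1)$ of both $E_{j+1}$ and $(E'_{j-1})^\perp$. By (P3), the orthogonal projection from $E_{j+1}$ to $E'_{j-1}$ is w.h.p. onto, with nonzero singular values bounded away from zero. Hence $\bar\zeta$ is within $o_p(1)$ of its kernel $E_{j+1}\cap(E'_{j-1})^\perp$, which has dimension $2N/M+O(1)$.

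Given $E_{j+1}$ and $E'_{j-1}$, this kernel is fixed. The spaces $B$ and $B'$ also have dimension $2N/M+O(1)$, and they are uniformly distributed in $E_{j+1}$ and $(E'_{j-1})^\perp$, respectively. One of these two ambient spaces has dimension at least $N/2$. Applying (P3) there, for each of the finitely many pairs $(j,j')$, gives $\max_k\hat\rho_k\le CM^{-1/2}+o_p(1)$ with an absolute constant $C$. Since $M$ is arbitrary, the theorem follows. ∎
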